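# Regularization Replaces Trapping in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f:\mathbb R^2\to\mathbb R$ have an $L$-Lipschitz gradient, let $f(x_0)-\inf f\le\Delta$, and put $q=\sqrt{\Delta L}/\varepsilon$. Xiaoyu Li proved that

$$O\Big(q^{4/3}\log^{1/3}\frac2\rho\Big)$$

gradient queries, with no function values, find an $\varepsilon$-stationary point with probability at least $1-\rho$. We give a simpler proof of this theorem, with the same dependence on $q$ and $\rho$. We keep Li's stratified line integral and dispense with the gradient-flow trap. Each round approximately minimizes the current objective on the lines of a grid, adds a quadratic centered at the point found, and passes to a smaller square. The objective retains a minimizer in the interior of the square, and the added quadratics change the gradient there by at most $\varepsilon/2$. The proof consists of two short lemmas and a few geometric sums. Beyond calculus it uses only Hoeffding's maximal inequality.

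## 1 Introduction

What is the simplest reason for a square to contain a stationary point? It is that the function is lower somewhere inside than anywhere on the boundary. If exact minima along lines were available, this reason could be handed to smaller and smaller squares: draw a grid, find its lowest point, and keep the cells around it.

Gradient queries give only approximate minima, and after one inexact step the new boundary may be lower than the chosen point. Li's proof of the $q^{4/3}$ bound, where

$$q:=\frac{\sqrt{\Delta L}}{\varepsilon},$$

therefore uses a weaker certificate. The boundary may dip below an anchor point, provided that it stays above a cone whose slope increases from round to round. Most of that proof is spent interpreting and maintaining this certificate.

We keep the elementary certificate and follow a different principle:

> *after each inexact minimization, add a quadratic that raises the new boundary by more than the error.*

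An error $\eta$ on a square of size $h$ is covered by a quadratic whose gradient on the square has order $\eta/h$. We can therefore afford $\eta\asymp\varepsilon h$. With $k$ stratified samples, minimization along the grid has error of order $Lh^2/k^{3/2}$. At the initial size $h\asymp\Delta/\varepsilon$, this asks for $k\asymp q^{4/3}$, which is the balance found by Li.

The result is Theorem 5.1 below. It is Li's Theorem 5.1 in full, with threshold $q_0=1$. The proof has three parts. Lemma 3.1 finds an almost lowest point of a path. Lemma 4.1 shows that one added quadratic transfers the certificate to a smaller square. Section 5 iterates the two lemmas.

**Relation to randomized integration.** The error rate of stratified sampling is classical; see Kunsch and Rudolf (2019) for its sharp dependence on the confidence. From Li we take the use of one stratified integral per round, the control of all its partial sums by a maximal inequality, and the demand for higher confidence in the cheaper late rounds. The passage from the vertices of a path to the whole path is the observation in Lemma 2 of Bubeck and Mikulincer (2020). Section 3 contains no new idea.

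**Relation to low-dimensional stationarity.** Minimizing on a separator and recursing is the discrete local-search method of Llewellyn, Tovey and Trick (1989). Bubeck and Mikulincer (2020) introduced gradient-flow trapping, including the device of choosing the new boundary far from the current point, which we use. Hollender and Zampetakis (2025) developed the cone invariant with summable losses on which Li builds. Zhou, Sugiyama and Suzuki (2026) also obtain the gradient-only exponent $4/3$, stated up to logarithmic factors, by trapping and line integration. For a second-order oracle, Sun and Bao (2026) cut a cube in all coordinates at once and express the cone invariant through the penalized objective $f(y)+a\|y-x\|$.

**Relation to regularization.** Accumulating quadratics centered at successive approximate minimizers is the construction behind the smooth variational principle of Borwein and Preiss (1987). In optimization it appears as the recursive regularization of Allen-Zhu (2018). The cone invariant corresponds in the same way to the principle of Ekeland (1974). Our contribution is the observation that the quadratic construction works when one minimizes only on grid lines, and that it then makes the trap unnecessary. We know of no earlier proof along these lines.

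**Scope.** The proof is new, but the rate is Li's. Our universal constant is large and has not been optimized. Li's lower bounds for integration play no part in the main theorem and are not revisited.

**Organization.** Section 2 states the model and the invariant. Sections 3 and 4 prove the two lemmas, and Section 5 proves the theorem. Section 6 compares the argument with the trapping proof.

## 2 The oracle model and the depth invariant

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $\varepsilon>0$ is given. The model is Li's.

**Assumption 2.1 (Gradient queries in the plane).** The algorithm knows $x_0\in\mathbb R^2$ and $L,\Delta>0$. The unknown function $f:\mathbb R^2\to\mathbb R$ is differentiable, its gradient is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. The algorithm may ask for the exact value of $\nabla f$ at any point, adaptively and at random. Only these queries are charged, and the output must be one of the queried points.

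A *square of radius $h$* is a closed axis-parallel square of side $2h$. Its diameter is less than $3h$. The *grid* $\Gamma(Q)$ of such a square $Q$ is the union of the 17 horizontal and 17 vertical segments that divide it into $16\times16$ cells of side $h/8$. The grid contains both $\partial Q$ and the center of $Q$.

**Definition 2.2 (Depth).** For a continuous function $F$ and a square $Q$, let

$$\operatorname{depth}(F,Q)=\min_{\partial Q}F-\min_{\Gamma(Q)}F .$$

If $F$ is differentiable and the depth is positive, then the minimum of $F$ over $Q$ is attained in the interior, at a zero of $\nabla F$.

## 3 One running sum finds a low point of the grid

We use the following form of Hoeffding's inequality (Hoeffding, 1963). Let $S_0=0,S_1,\dots,S_N$ be the partial sums of independent random variables, each confined to an interval of length $b$. Then for $a>0$,

$$\mathbb P\Big(\max_{j\le N}|S_j-\mathbb ES_j|\ge a\Big)\le2\exp\Big(-\frac{2a^2}{Nb^2}\Big).\tag{3.1}$$

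Indeed, Doob's inequality for $\exp(\pm\theta(S_j-\mathbb ES_j))$ and Hoeffding's lemma bound each tail by $\exp(-\theta a+N\theta^2b^2/8)$, and one takes $\theta=4a/(Nb^2)$.

Let $P$ be a polygonal path with vertices $p_0,\dots,p_N$, where $N\ge1$ and repetitions are allowed. To *scan $F$ along $P$*, draw independent uniform points $u_i\in[p_{i-1},p_i]$, form

$$S_j=\sum_{i=1}^{j}\langle\nabla F(u_i),\,p_i-p_{i-1}\rangle\qquad(0\le j\le N),$$

and return a vertex $p_j$ whose index minimizes $S_j$. A scan evaluates $N$ gradients.

**Lemma 3.1 (A scan almost minimizes).** *Suppose that $\nabla F$ is $M$-Lipschitz and that every step of $P$ has length at most $\delta$. For each $\ell\ge1$, with probability at least $1-2e^{-\ell}$, the scan returns a point $z$ with*

$$F(z)\le\min_PF+2M\delta^2\sqrt{N\ell}.$$

*Proof.* The $i$th summand has mean $F(p_i)-F(p_{i-1})$ and is confined to an interval of length $b=M\delta^2$. By (3.1), with the stated probability every $S_j$ is within $b\sqrt{N\ell/2}$ of $F(p_j)-F(p_0)$. In that event,

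$$F(z)\le\min_jF(p_j)+b\sqrt{2N\ell}.$$

A minimizer of $F$ on $P$ is either a vertex or a point inside a step at which the derivative along that step vanishes. Smoothness therefore gives $\min_jF(p_j)\le\min_PF+b/2$. The claim follows because $\sqrt2+\frac12<2$ and $N\ell\ge1$. $\square$

To cover $\Gamma(Q)$ by a path, start at a corner and sweep the horizontal segments back and forth, moving between them along $\partial Q$. This uses $17\cdot16+16=288$ cell edges and ends at a corner. Sweep the vertical segments in the same way, and divide every cell edge into $k$ equal steps. We call the result the *$k$-tour* of $Q$. It has $N=576k$ steps of length $\delta=h/(8k)$. For $M=2L$, the conclusion of Lemma 3.1 becomes

$$F(z)\le\min_{\Gamma(Q)}F+\frac{3Lh^2\sqrt\ell}{2k^{3/2}}.\tag{3.2}$$

## 4 One quadratic restores the depth

Let $Q$ have radius $h$, let $z\in\Gamma(Q)$, and put $h'=h/8$. Among the grid crossings in the interior of $Q$, let $v$ be one nearest to $z$. The *block of $Q$ at $z$* is the square $Q'$ of radius $h'$ centered at $v$, that is, the union of the four cells that meet at $v$. Each coordinate of $v$ is within $h'$ of the corresponding coordinate of $z$, so $z\in Q'\subset Q$.

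**Lemma 4.1 (Passing to a block).** *Let $\eta>0$, and suppose that $\operatorname{depth}(F,Q)\ge2\eta$ and $F(z)\le\min_{\Gamma(Q)}F+\eta$. Then*

$$F^+(y)=F(y)+\frac{8\eta}{h'^2}\|y-z\|^2$$

*satisfies $\operatorname{depth}(F^+,Q')\ge\eta$.*

*Proof.* Put $m=\min_{\Gamma(Q)}F$. The set $\Gamma(Q)\cap Q'$ consists of the sides and midlines of $Q'$, so it lies in $\Gamma(Q')$. Thus $z\in\Gamma(Q')$, and $F^+(z)=F(z)\le m+\eta$. It remains to show that $F^+\ge m+2\eta$ on each side $E$ of $Q'$.

If $E\subset\partial Q$, this holds already for $F$. Otherwise the midpoint of $E$ is an interior crossing. Since $z$ is at least as close to $v$ as to that midpoint, $\operatorname{dist}(z,E)\ge h'/2$. The quadratic is then at least $2\eta$ on $E$, and $F\ge m$ there because $E\subset\Gamma(Q)$. $\square$

## 5 Randomized search by repeated regularization

**Theorem 5.1 (Li).** *There is a universal constant $C$ with the following property. Under Assumption 2.1, for all $q\ge1$ and $\rho\in(0,1/2)$, a randomized algorithm makes at most*

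$$Cq^{4/3}\log^{1/3}\frac2\rho$$

*gradient queries on every run and outputs a queried point $X$ with $\mathbb P(\|\nabla f(X)\|\le\varepsilon)\ge1-\rho$.*

*Proof idea.* Alternate Lemmas 3.1 and 4.1, dividing the radius by 8 and the guaranteed depth by 16 in each round. The number of samples and the gradient bound for the new quadratic then both halve from round to round.

### 5.1 The algorithm and its parameters

Put $\ell=\log(4/\rho)$ and

$$h_t=\frac{192\Delta}{\varepsilon}\,8^{-t},\qquad \eta_t=\Delta\,16^{-t},\qquad k_t=\big\lceil 96^2\,2^{-t}q^{4/3}\ell^{1/3}\big\rceil .$$

Let $T=\lceil\log_8(1152q^2)\rceil$, the first index with $h_T\le\varepsilon/(6L)$. Once $x_0,\dots,x_t$ have been chosen, define

$$F_t(y)=f(y)+\sum_{s=0}^{t}\frac{8\eta_s}{h_s^2}\|y-x_s\|^2 .$$

The added terms are known, so one query evaluates $\nabla F_t$. They are controlled by the identity

$$\sum_{s\ge0}\frac{16\eta_s}{h_s}=\frac{\varepsilon}{12}\sum_{s\ge0}2^{-s}=\frac\varepsilon6.\tag{5.1}$$

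---

**Algorithm 1** Scan, regularize, shrink

1. Let $Q_0$ be the square of radius $h_0$ centered at $x_0$.
2. For $t=0,\dots,T-1$, scan $F_t$ along the $k_t$-tour of $Q_t$ with fresh randomness. Let $x_{t+1}$ be the point returned, and let $Q_{t+1}$ be the block of $Q_t$ at $x_{t+1}$.
3. Query $\nabla f(x_T)$ and output $X=x_T$.

---

Any fixed rule may break ties. On every run the squares are nested, $Q_t$ has radius $h_t$, and $x_t\in Q_t$.

*Proof of Theorem 5.1.*

**Accuracy of the scans.** For $s\le t<T$ we have $1/h_s<6L/\varepsilon$. By (5.1), the Lipschitz constant of $\nabla F_t$ is therefore at most

$$L+\sum_{s\le t}\frac{16\eta_s}{h_s^2}\le L+\frac{6L}{\varepsilon}\cdot\frac\varepsilon6=2L .$$

Condition on the rounds before $t$, which fixes $F_t$ and $Q_t$, and apply (3.2) with $2^t\ell$ in place of $\ell$. The error term is

$$\frac{3Lh_t^2\sqrt{2^t\ell}}{2k_t^{3/2}}\le\frac32\cdot\frac{192^2q^2\Delta\,64^{-t}\,2^{t/2}}{96^3q^2\,2^{-3t/2}}=\eta_{t+1}.$$

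Hence

$$F_t(x_{t+1})\le\min_{\Gamma(Q_t)}F_t+\eta_{t+1}\qquad\text{for all }t<T,\tag{5.2}$$

except with probability at most

$$\sum_{t\ge0}2e^{-2^t\ell}\le2\sum_{j\ge1}(\rho/4)^j\le\rho .$$

We show that (5.2) implies success.

**Depth.** On $\partial Q_0$ we have $F_0\ge\inf f+8\Delta\ge F_0(x_0)+7\Delta$. Since $x_0\in\Gamma(Q_0)$, this gives $\operatorname{depth}(F_0,Q_0)\ge\eta_0$. As $\eta_t\ge2\eta_{t+1}$, Lemma 4.1 with $\eta=\eta_{t+1}$ and (5.2) give, by induction,

$$\operatorname{depth}(F_t,Q_t)\ge\eta_t\qquad(0\le t\le T).$$

**Output.** The final depth is positive, so $\nabla F_T(u)=0$ for some $u\in Q_T$. For each $s\le T$, both $u$ and $x_s$ lie in $Q_s$, whence $\|u-x_s\|\le3h_s$. By (5.1),

$$\|\nabla f(u)\|=\Big\|\sum_{s=0}^T\frac{16\eta_s}{h_s^2}(u-x_s)\Big\|\le\frac\varepsilon2 .$$

Consequently $\|\nabla f(x_T)\|\le\varepsilon/2+3Lh_T\le\varepsilon$.

**Query count.** Every run makes

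$$1+576\sum_{t<T}k_t\le1+576\big(T+2\cdot96^2q^{4/3}\ell^{1/3}\big)$$

queries. Since $T\le5+\log q\le5q^{4/3}$ and $1\le\ell\le2\log(2/\rho)$, this is at most $Cq^{4/3}\log^{1/3}(2/\rho)$. $\square$

### 5.2 Zero error

Li's restart argument applies unchanged.

**Corollary 5.2 (Li).** *Under Assumption 2.1 and for $q\ge1$, a Las Vegas algorithm finds a queried $\varepsilon$-stationary point with $O(q^{4/3})$ expected queries.*

*Proof.* Repeat Algorithm 1 independently with $\rho=1/3$ until its last query shows $\|\nabla f(X)\|\le\varepsilon$. More than $n$ runs are needed with probability at most $3^{-n}$, so the expected number of runs is at most $3/2$. $\square$

## 6 What the regularization removes

The two proofs have the same probabilistic content. The saving is in the deterministic part, as Table 1 shows.

**Table 1:** The same tasks in the two proofs. Numbers in the middle column refer to Li's paper.

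| Task | Trapping proof | This proof |
|---|---|---|
| Invariant | Cone condition with an anchor and a growing slope (Definition 2.2) | Difference of two minima |
| Existence of a small gradient | Exit time of the gradient flow (Lemma 2.3) | The gradient vanishes at an interior minimum |
| Control between sampled points | A separate net, and a curvature estimate for the distance function (Lemma 4.1) | The integration vertices suffice |
| Choice of the next point | A threshold, a candidate set and two update rules | The smallest running sum |
| Preservation of the invariant | Cases for empty and nonempty candidate sets, subcases on the new face, and an endpoint check (Lemma 4.2) | Every side is at height at least $m+2\eta$ |
| Contraction | Rectangles, followed over pairs of rounds | Squares of prescribed radii |

Regularization brings two obligations of its own. The added terms must keep the objective $O(L)$-smooth, and they must have a small gradient on the last square. Identity (5.1) settles both.

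**Why the quadratic is needed.** Without it, a new side of the block could lie $\eta$ below $z$. The Cut-and-Flow method of Bubeck and Mikulincer (2020) repairs such a deficit by lowering the point with about $L\eta/\varepsilon^2$ gradient steps. At our first scale $\eta\asymp\Delta$, so this would cost order $q^2$. Raising the boundary costs no queries.

**What remains.** The argument does not address Li's question of where the optimal planar exponent lies in $[1,4/3]$; the lower end comes from Chewi, Bubeck and Salim (2023). Apart from the final query, the oracle is used only to obtain (5.2). Any other method of approximate minimization on the grid can replace the scan without affecting the depth and output steps.

## Computational assistance

This paper was written by a large language model. The proofs have not been formally verified.
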